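\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{Theo}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Cov}{\mathsf{Cov}}

\title{On a short proof of the divergence bound for Dirichlet-driven stick-breaking processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stick-breaking priors whose length variables are sampled from a Dirichlet process form a bridge from the geometric process to the Dirichlet process. Perusquía, Diaz and Mena measured position along this bridge by the expected Kullback-Leibler divergence from the geometric process. For large values of the concentration parameter they proved that this expectation is continuous, bounded it, and found its limit. In this paper we give a short proof of their theorem, with no sums over partitions and no factorial series. A symmetry reduces the expectation to the mean of a ratio, and a Laplace transform turns that mean into an average of one bounded monotone function. The argument works for every value of the concentration parameter, so it also proves the sharp bound, the continuity and the monotonicity that those authors conjectured.
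\end{abstract}

\noindent{\small\textit{Key words:} Dirichlet process; Gamma process; Geometric process; Kullback-Leibler divergence.}

\section{Introduction}

Many priors in Bayesian nonparametrics are built by breaking a stick of unit length at a sequence of random proportions, called length variables. Independent $Be(1,\theta)$ proportions give the Dirichlet process \citep{Ferguson,Sethuraman}, while one proportion used repeatedly gives the geometric process \citep{Fuentes}. \citet{GilLeyva} placed both in one family by allowing the length variables to be exchangeable. In particular, sampling them from a Dirichlet process with concentration $\beta$ and base measure $Be(1,\theta)$ yields a random measure $P_\beta$ that moves from the geometric process $P'$ to the Dirichlet process $P$ as $\beta$ grows. Anyone choosing $\beta$ would like to know how much this choice changes the prior.

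The Kullback-Leibler divergence has been used for such questions by \citet{Watson}, who compared a random measure with its centring distribution. The work closest to ours is that of \citet{PDM}, who studied $D_\theta(\beta)=\E(\KL(P_\beta\|P'))$ when the two measures share their locations and their first length variable. Their main result, Theorem~3, states that $D_\theta$ is continuous for $\beta>\theta+1$, that on this range
\begin{equation}\label{old_bound}
D_\theta(\beta)\le\frac{\theta}{\theta+1}\,\frac{\beta^2}{(\beta-1)(\beta-\theta-1)},
\end{equation}
and that $D_\theta(\beta)\to\E(\KL(P\|P'))$ as $\beta\to\infty$. Theirs is the only earlier proof known to us. It derives a series for the divergence from the strong law of large numbers and the Borel-Cantelli lemma, and expands the mean of each term over all set partitions. It then sums a majorant by two inverse factorial series, due to Stirling and Nörlund, and treats left and right continuity separately. The majorant converges only for $\beta>\theta+1$. The authors conjectured that continuity and the bound $\theta/(\theta+1)$ hold for all $\beta>0$ (their Conjecture~1), and that $D_\theta$ is increasing.

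Our proof conditions on the random distribution of the length variables, which leaves only a geometric series to sum. It has three short steps: a swap of two length variables, a Laplace transform, and the sign of a covariance. Beyond basic integration theory, it uses only the construction of the Dirichlet process from the gamma process. It yields the theorem together with both conjectures.

The individual tools are not new. The rearrangement by tail sums with which we begin is taken from \citet{PDM}. For independent beta variables they also found, by direct evaluation, the cancellation that we obtain from the swap. Passing from Dirichlet to gamma functionals is classical \citep[\textit{see e.g.}][]{TVY}. Removing a random denominator through $1/y=\int_0^\infty e^{-ty}dt$ is routine for normalised random measures \citep{JLP,LPZ}, and the covariance argument is Chebyshev's. What we add is the reduction in Theorem~\ref{theo_ratio} and the resulting representation \eqref{representation} of $D_\theta$.

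The paper proceeds as follows. Section~\ref{sec_prelim} fixes the notation and recalls the gamma process. Section~\ref{sec_exch} reduces the expected divergence to the mean of a ratio. Section~\ref{sec_dir} derives the main theorem, and Section~\ref{sec_disc} closes with some remarks. The proofs are in Appendices~\ref{app_beta} and~\ref{app_proofs}. Appendix~\ref{app_uncoupled}, which the main theorem does not need, covers measures that do not share their first length variable.

\section{Preliminaries}\label{sec_prelim}

Throughout, $\theta>0$ and $V\sim\nu_0=Be(1,\theta)$. Thus $V$ has density $\theta(1-x)^{\theta-1}$ on $(0,1)$, and $\E|\log V|<\infty$. For a measure $\mu$ on $(0,1)$ we write $\mu[f]=\int f\,d\mu$; for instance, $\mu[x\log x]=\int x\log x\,\mu(dx)$.

\subsection{Stick-breaking processes}

Let $\nu$ be a random probability measure on $(0,1)$ with $\E(\nu)=\nu_0$. Given $\nu$, let the length variables $v_1,v_2,\ldots$ be independent with common law $\nu$. Define the remaining lengths and the weights by
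\[
r_0=1,\qquad r_n=\prod_{j=1}^n(1-v_j),\qquad w_n=v_nr_{n-1}=r_{n-1}-r_n .
\]
Since $\E(r_n\mid\nu)=(1-\nu[x])^n$ and $\nu[x]>0$, we have almost surely (a.s.)
\begin{equation}\label{tails}
\sum_{n=0}^\infty r_n<\infty,\qquad\text{and hence}\qquad\sum_{n>k}w_n=r_k\quad(k\ge0).
\end{equation}
Let the locations $z_1,z_2,\ldots$ be independent draws from a diffuse distribution $P_0$, independent of all the length variables. The stick-breaking process driven by $\nu$, and the geometric process with length variable $v\in(0,1)$, are
\[
P_\nu=\sum_{n=1}^\infty w_n\delta_{z_n},\qquad P'=\sum_{n=1}^\infty w_n'\delta_{z_n},\qquad w_n'=v(1-v)^{n-1}.
\]
For the non-random choice $\nu=\nu_0$, the measure $P_\nu$ is a Dirichlet process $(\theta,P_0)$ and we denote it by $P$. When $\nu\sim\mathrm{DP}(\beta,\nu_0)$ we denote it by $P_\beta$.

\subsection{The gamma process}

The gamma process with shape measure $\beta\nu_0$ is a finite random measure $\gamma$ on $(0,1)$. Its values on disjoint sets are independent, and $\gamma(A)$ is gamma distributed with shape $\beta\nu_0(A)$ and scale one. Its normalisation $\gamma/\gamma[1]$ has law $\mathrm{DP}(\beta,\nu_0)$ \citep[Section~4]{Ferguson}. For bounded measurable $f\ge0$,
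\begin{equation}\label{laplace}
\E\big(e^{-\gamma[f]}\big)=\exp\big\{-\beta\,\E\log(1+f(V))\big\}.
\end{equation}
Indeed, for simple $f$ this is a product of gamma Laplace transforms, and the general case follows by monotone approximation.

\subsection{Kullback-Leibler divergence}

The locations are a.s. distinct, so
\[
\KL(P_\nu\|P')=\sum_{n=1}^\infty w_n\log\frac{w_n}{w_n'}\ \ge 0 .
\]
Outside Appendix~\ref{app_uncoupled} we work in the \emph{coupled scenario} $v=v_1$. This is the scenario in which \citet{PDM} prove their Theorem~3, and Appendix~\ref{app_uncoupled} shows that \eqref{old_bound} fails for an independent $v$.

\section{Kullback-Leibler divergence for exchangeable length variables}\label{sec_exch}

Our first step does not require $\nu$ to be a Dirichlet process. It shows that the expected divergence depends on $\nu$ only through a ratio of two linear functionals.

\begin{Theo}\label{theo_ratio}
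Let $\nu$ be a random probability measure on $(0,1)$ with $\E(\nu)=\nu_0$, and let $v=v_1$. Then
\[
\E\big(\KL(P_\nu\|P')\big)=\E\left(\frac{\nu[x\log x]}{\nu[x]}\right)-\E(\log V),
\]
and both terms on the right are finite.
\end{Theo}

The proof is in Appendix~\ref{proofs3}. Its point is that every term involving $\log(1-v_k)$ changes sign when $v_1$ and $v_k$ are swapped, and so has mean zero. Taking $\nu=\nu_0$ and integrating by parts once (Appendix~\ref{app_beta}), we recover the value that \citet{PDM} obtained for the Dirichlet process:
\begin{equation}\label{dp_value}
\E\big(\KL(P\|P')\big)=\frac{\E(V\log V)}{\E(V)}-\E(\log V)=\frac{\theta}{\theta+1}.
\end{equation}

\section{Kullback-Leibler divergence for Dirichlet-driven length variables}\label{sec_dir}

We now let $\nu\sim\mathrm{DP}(\beta,\nu_0)$ and state the main result on $D_\theta(\beta)=\E(\KL(P_\beta\|P'))$.

\begin{Theo}\label{theo_main}
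For every $\theta>0$, the function $\beta\mapsto D_\theta(\beta)$ is continuous and strictly increasing on $(0,\infty)$. It satisfies
\[
0<D_\theta(\beta)<\frac{\theta}{\theta+1},
\]
and its limits are
\[
\lim_{\beta\to0}D_\theta(\beta)=0,\qquad\lim_{\beta\to\infty}D_\theta(\beta)=\frac{\theta}{\theta+1}=\E\big(\KL(P\|P')\big).
\]
In particular, \eqref{old_bound} holds for all $\beta>\theta+1$.
\end{Theo}

The proof, given in Appendix~\ref{proofs4}, rests on two lemmas. To state them, put
\[
\phi(t)=\E\log(1+tV),\qquad\text{so that}\qquad\phi'(t)=\E\left(\frac{V}{1+tV}\right)>0\qquad(t\ge0).
\]
As $\phi(0)=0$ and $\phi(t)\to\infty$, the function $\phi$ is a continuously differentiable increasing bijection of $[0,\infty)$. The first lemma evaluates the mean of a ratio. It is the usual first-moment calculation for a normalised random measure, applied to $x\,\gamma(dx)$.

\begin{Lemma}\label{lem_ratio}
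Let $\nu\sim\mathrm{DP}(\beta,\nu_0)$ and let $g\ge0$ be bounded and measurable. Then
\[
\E\left(\frac{\nu[g]}{\nu[x]}\right)=\int_0^\infty h_g\big(\phi^{-1}(s/\beta)\big)e^{-s}\,ds,
\qquad h_g(t)=\frac{1}{\phi'(t)}\,\E\left(\frac{g(V)}{1+tV}\right).
\]
\end{Lemma}

Theorem~\ref{theo_ratio} and Lemma~\ref{lem_ratio}, with $g(x)=-x\log x$, give
\begin{equation}\label{representation}
D_\theta(\beta)=\int_0^\infty H\big(\phi^{-1}(s/\beta)\big)e^{-s}\,ds,
\qquad
H(t)=\frac{\E\big(\frac{V\log V}{1+tV}\big)}{\E\big(\frac{V}{1+tV}\big)}-\E(\log V).
\end{equation}
Neither $H$ nor $\phi$ depends on $\beta$, which enters only as a scale factor. Every claim of Theorem~\ref{theo_main} can therefore be read from the shape of $H$.

\begin{Lemma}\label{lem_H}
The function $H$ is continuous and strictly decreasing on $[0,\infty)$, with $H(0)=\theta/(\theta+1)$ and $\lim_{t\to\infty}H(t)=0$.
\end{Lemma}

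\citet{PDM} also drew consequences for the total variation distance $\mathrm{TV}(Q,R)=\sup_A|Q(A)-R(A)|$, conditionally on their conjecture. These now hold unconditionally. By Pinsker's inequality $2\,\mathrm{TV}^2\le\KL$ \citep[\textit{see e.g.}][]{Tsybakov} and Jensen's inequality,
\[
\E\big(\mathrm{TV}(P_\beta,P')\big)\le\sqrt{\frac{D_\theta(\beta)}{2}}<\sqrt{\frac{\theta}{2(\theta+1)}}\qquad(\beta>0),
\]
and the left-hand side tends to zero as $\beta\to0$.

\section{Discussion}\label{sec_disc}

Representation \eqref{representation} shows that the threshold $\beta=\theta+1$ comes from the majorant in the earlier proof and is not a feature of the prior. It also gives a way to choose $\beta$: each level of expected divergence in $(0,\theta/(\theta+1))$ is attained by exactly one value. The beta density was needed only to evaluate \eqref{dp_value}. The same proof therefore gives the continuity, the monotonicity and the two limits for any diffuse $\nu_0$ on $(0,1)$ with $\E|\log V|<\infty$, with $\Cov(V,\log V)/\E(V)$ in place of $\theta/(\theta+1)$. We have not studied the variance of the divergence, nor monotonicity for other driving measures. Theorem~\ref{theo_ratio} is a natural starting point for the latter.

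\section*{Supplementary material}
\appendix

\section{A logarithmic moment of the beta distribution}\label{app_beta}

We have $\E(V)=1/(\theta+1)$, and $((\theta+1)x-1)(1-x)^{\theta-1}$ is the derivative of $-x(1-x)^\theta$. Integrating by parts, with vanishing boundary terms,
\begin{align*}
\frac{\E(V\log V)}{\E(V)}-\E(\log V)
&=\theta\int_0^1\big((\theta+1)x-1\big)(1-x)^{\theta-1}\log x\,dx\\
&=\theta\int_0^1(1-x)^\theta\,dx=\frac{\theta}{\theta+1}.
\end{align*}

\section{Proofs of main results}\label{app_proofs}

\subsection{Proofs of section 3}\label{proofs3}

\begin{proof}[Proof of Theorem~\ref{theo_ratio}]
Put $m=\nu[x]\in(0,1)$. By the definition of the weights,
\begin{equation}\label{log_ratio}
\log\frac{w_n}{w_n'}=\log\frac{v_n}{v}+\sum_{k<n}\log\frac{1-v_k}{1-v}.
\end{equation}
Set $v=v_1$, multiply by $w_n$, sum over $n$ and use \eqref{tails}:
\begin{equation}\label{split}
\KL(P_\nu\|P')=\sum_{n=1}^\infty w_n\log v_n-\log v_1+\sum_{k=1}^\infty r_k\log\frac{1-v_k}{1-v_1}.
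\end{equation}
To justify this, note that $x|\log x|\le1$ on $(0,1)$. Hence each of
\[
w_n|\log v_n|,\qquad r_n|\log(1-v_n)|,\qquad r_n|\log(1-v_1)|
\]
is at most a product of $n-1$ factors $1-v_j$ with distinct indices, and has conditional mean at most $(1-m)^{n-1}$ given $\nu$. These bounds are summable, and $\log v_1$ is integrable. Fubini's theorem thus permits both the rearrangement in \eqref{split} and term-by-term conditional expectation.

Swapping $v_1$ and $v_k$ preserves $r_k$ and the conditional law of the length variables, but changes the sign of $\log\frac{1-v_k}{1-v_1}$. So every term of the last series in \eqref{split} has conditional mean zero. In the first series, $\E(w_n\log v_n\mid\nu)=(1-m)^{n-1}\nu[x\log x]$. Summing the geometric series,
\[
\E\big(\KL(P_\nu\|P')\mid\nu\big)=\frac{\nu[x\log x]}{\nu[x]}-\nu[\log x].
\]
The left-hand side is non-negative, so the ratio lies between the integrable variable $\nu[\log x]$ and $0$. Taking expectations completes the proof.
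\end{proof}

\subsection{Proofs of section 4}\label{proofs4}

\begin{proof}[Proof of Theorem~\ref{theo_main}]
Fix $s>0$. By Lemma~\ref{lem_H}, the map $\beta\mapsto H(\phi^{-1}(s/\beta))$ is continuous and strictly increasing, with values in $(0,\theta/(\theta+1))$. It tends to $0$ as $\beta\to0$ and to $\theta/(\theta+1)$ as $\beta\to\infty$. By \eqref{representation} and bounded convergence, $D_\theta$ has the same properties. The upper limit equals $\E(\KL(P\|P'))$ by \eqref{dp_value}. Finally, \eqref{old_bound} follows because $0<(\beta-1)(\beta-\theta-1)<\beta^2$ when $\beta>\theta+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_ratio}]
Apply \eqref{laplace} to $f(x)=tx+ug(x)$, with $t,u\ge0$, and take the right derivative at $u=0$. The difference quotients under the two expectation signs are dominated by the integrable variables $\gamma[g]$ and $g(V)$, so
\[
\E\big(\gamma[g]\,e^{-t\gamma[x]}\big)=\beta\,\E\left(\frac{g(V)}{1+tV}\right)e^{-\beta\phi(t)}=h_g(t)\,\beta\phi'(t)\,e^{-\beta\phi(t)} .
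\]
Integrate over $t\in(0,\infty)$. By Tonelli's theorem the left-hand side becomes $\E(\gamma[g]/\gamma[x])$, which equals $\E(\nu[g]/\nu[x])$ because the normalising mass cancels. On the right-hand side, substitute $s=\beta\phi(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_H}]
The value $H(0)$ is computed in Appendix~\ref{app_beta}. Let $k_t(x)=(1+t)x/(1+tx)$, so that
\[
H(t)=\frac{\E(k_t(V)\log V)}{\E(k_t(V))}-\E(\log V).
\]
The weight $k_t(x)$ lies in $[x,1]$, is continuous in $t$, and tends to $1$ as $t\to\infty$. By dominated convergence, $H$ is continuous and tends to $0$.

Now let $0\le a<t$, and let $X,X'$ be independent with law proportional to $k_a(x)\nu_0(dx)$. The function $L=k_t/k_a$ is a positive multiple of $(1+ax)/(1+tx)$, so it is bounded and strictly decreasing. Since the logarithm is strictly increasing and $X\ne X'$ a.s.,
\[
H(t)-H(a)=\frac{\E(L(X)\log X)}{\E(L(X))}-\E(\log X)
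=\frac{\E\big[(L(X)-L(X'))(\log X-\log X')\big]}{2\,\E(L(X))}<0.\qedhere
\]
\end{proof}

\section{Uncoupled scenario}\label{app_uncoupled}

Here we drop the assumption $v=v_1$. Write
\[
d(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},\qquad \ell(x)=-\log x-\log(1-x),
\]
and note that $0\le d(x\|y)\le\ell(y)$ and $\E(\ell(V))<\infty$. We first reprove the series in Theorems~1 and~2 of \citet{PDM}, which are instances of the chain rule for the divergence.

\begin{Lemma}\label{lem_series}
Let $\E(\nu)=\nu_0$ and let $v$ be any random variable in $(0,1)$. Then, a.s.,
\[
\KL(P_\nu\|P')=\sum_{n=1}^\infty r_{n-1}\,d(v_n\|v),\qquad
\KL(P'\|P_\nu)=\sum_{n=1}^\infty(1-v)^{n-1}d(v\|v_n),
\]
and both series are finite.
\end{Lemma}

\begin{proof}
Multiply \eqref{log_ratio} by $w_n$ and sum. By \eqref{tails}, the terms involving $\log(v_n/v)$ and $\log\frac{1-v_n}{1-v}$ combine to
\[
w_n\log\frac{v_n}{v}+r_n\log\frac{1-v_n}{1-v}=r_{n-1}\,d(v_n\|v).
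\]
The rearrangement is valid because the absolute values sum to at most $(2+\ell(v))\sum_{n\ge0}r_n<\infty$.

For the second formula, multiply \eqref{log_ratio} by $-w_n'$ instead. The absolute values now sum to at most $\sum_n(1-v)^{n-1}(\ell(v)+\ell(v_n))$. For each rational $q\in(0,1)$, the series $\sum_nq^{n-1}\ell(v_n)$ has finite mean. Hence, a.s., it converges for all $q\in(0,1)$, including $q=1-v$.
\end{proof}

\begin{Lemma}\label{lem_uncoupled}
Let $v\sim Be(1,\theta)$ be independent of $(\nu,v_1,v_2,\ldots)$. Then $\beta\mapsto\E(\KL(P_\beta\|P'))$ is finite and continuous on $(0,\infty)$, and tends to $\E(\KL(P\|P'))=1$ as $\beta\to\infty$.
\end{Lemma}

\begin{proof}
The function $g(x)=\E(d(x\|V))$ is non-negative and bounded. Lemma~\ref{lem_series} and Tonelli's theorem give $\E(\KL(P_\nu\|P'))=\E(\nu[g]/\nu[x])$, so Lemma~\ref{lem_ratio} applies. The function $h_g$ is continuous, and it remains to dominate it.

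Fix $\beta_0>0$ and $0<\varepsilon<\min(1,\beta_0)$. From $\max\{1,(1+t)V\}\le1+tV\le1+t$ we get
\[
\frac{1}{1+tV}\le\big((1+t)V\big)^{\varepsilon-1},\qquad
\phi'(t)\ge\frac{\E(V)}{1+t},\qquad
\log(1+t)\le\phi(t)-\E(\log V).
\]
As $\E(V^{\varepsilon-1})<\infty$, it follows that $h_g(t)\le C(1+t)^\varepsilon\le C'e^{\varepsilon\phi(t)}$, with constants depending only on $\theta$ and $\varepsilon$. For $\beta\ge\beta_0$, the integrand in Lemma~\ref{lem_ratio} is therefore at most $C'e^{-(1-\varepsilon/\beta_0)s}$. Dominated convergence gives finiteness, continuity and the limit $h_g(0)=\nu_0[g]/\nu_0[x]=\E(\KL(P\|P'))$. This limit equals $1$, because
\[
\nu_0[g]=\Cov(V,\log V)+\Cov\big(1-V,\log(1-V)\big)=\frac{\theta}{(\theta+1)^2}+\frac{1}{(\theta+1)^2}=\nu_0[x].
\]
The first covariance comes from Appendix~\ref{app_beta}. The second comes from $\E\log(1-V)=-1/\theta$ and $\E((1-V)\log(1-V))=-\theta/(\theta+1)^2$.
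\end{proof}

Thus the continuity and the convergence to the Dirichlet value also hold without the coupling. The bound \eqref{old_bound} does not, since its right-hand side tends to $\theta/(\theta+1)<1$.

\end{document}
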